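# A Gauss-Newton merit function for semidefinite programming without spurious stationary points

Claude

*Autonomous unpublished manuscript*

**Key words:** Interior-point method, Semidefinite programming, Gauss-Newton, Merit function, Trace inequality.
**MSC:** 90C22, 90C51, 65K05, 15A45.

## Abstract

The Gauss-Newton approach to semidefinite programming minimizes the norm of the optimality conditions, written with the unsymmetrized product $ZX$. We study this nonconvex problem globally. When the barrier parameter $\mu$ is zero, every stationary point over the semidefinite cone is a global minimizer, whatever the data. With the usual residual $ZX-\mu I$ this fails already for matrices of order two. If $\mu$ enters instead through the term $-\mu^2\log\det ZX$, and the constraint operator is surjective, then only the central point can be stationary. Under strict feasibility, uniqueness and strict complementarity, the Hessian at that point stays well conditioned as $\mu\to0$.

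On every program that has a primal-dual solution, steepest descent on a regularized form of this function drives the residual to zero, from any positive definite starting point and with any fixed reduction factor for $\mu$. It reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ steps, with a constant depending on the instance, if and only if some solution is strictly complementary.

## 1 The Gauss-Newton merit function

This paper asks whether a semidefinite program can be solved as an ordinary nonlinear least squares problem, by descent from an arbitrary point. The Gauss-Newton direction was introduced in [13], and a scaled variant was analysed in [8]. Kruk and Wolkowicz [14] proved convergence of the unscaled method with classical tools. Their theorem needs a unique, strictly complementary solution, a starting point close to the central path, and short steps chosen from an estimate of a singular value. They ask for an infeasible method that is not confined to a narrow neighbourhood of the path.

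We show that their merit function has false local minimizers, and that a change in the way the barrier parameter enters removes all of them. The resulting barrier function can be minimized with gradients alone. The main results are Theorem 2.5, on stationary points, and Theorem 3.5, on convergence.

For complementarity problems in vectors, results on stationary points of this kind are classical [9, 17]. Tseng [19] obtained one for the matrix Fischer-Burmeister function, which involves a matrix square root. From this literature we borrow the device of pairing the two partial gradients. For the product $ZX$ the pairing contains $\operatorname{trace}(X^2Z^2XZ)$, which can be negative for positive definite matrices [11]. The key step is a lower bound on this trace.

We consider the pair

$$\min\{\langle C,X\rangle \mid \mathcal A(X)=b,\ X\in\mathbb S^n_+\},\qquad \max\{\langle b,y\rangle\mid \mathcal A^*(y)+Z=C,\ Z\in\mathbb S^n_+\}, \tag{1}$$

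where $\mathcal A:\mathbb S^n\to\mathbb R^m$ is linear. Matrices carry the Frobenius norm, tuples the product norm, and linear maps the operator norm. We write

$$s=(X,y,Z),\qquad ds=(dX,dy,dZ),\qquad \mathcal K=\mathbb S^n_+\times\mathbb R^m\times\mathbb S^n_+,\qquad a=\sqrt{2+\|\mathcal A\|^2}.$$

A point is *interior* if $X,Z\succ0$. It need not be feasible. For $\mu,\nu\ge0$ define

$$r_\nu(s)=(r_d,r_p):=\big(\mathcal A^*(y)+Z-C-\nu X,\ \ \mathcal A(X)-b+\nu y\big),$$

$$F_\mu(s):=(r_0(s),\,ZX-\mu I),\qquad G_\mu(s):=(r_\mu(s),\,ZX).$$

A *solution* is a zero of $F_0$ in $\mathcal K$. It is *strictly complementary* if $X+Z\succ0$. For $\mu>0$, an interior zero $s_\mu$ of $F_\mu$ is a *central point*. The merit function of [14] is $\|F_\mu\|$.

For $\mu>0$ and $X,Z\succ0$ put

$$\Psi_\mu(X,Z):=\tfrac12\|ZX\|^2-\mu^2\log\det(ZX/\mu)-\tfrac n2\mu^2, \tag{2}$$

and let $\Psi_0:=\frac12\|ZX\|^2$. We work with

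$$f_\mu(s):=\tfrac12\|r_0(s)\|^2+\Psi_\mu(X,Z),\qquad\text{(merit function)} \tag{3a}$$

$$\Phi_\mu(s):=\tfrac12\|r_\mu(s)\|^2+\Psi_\mu(X,Z).\qquad\text{(regularized merit function)} \tag{3b}$$

Up to a constant, $f_\mu$ is $\frac12\|F_0\|^2$ plus a logarithmic barrier of weight $\mu^2$. The regularization in (3b) keeps level sets bounded without strict feasibility. Its weight is tied to $\mu$, as in [18].

Let $\lambda_i$ and $\sigma_i$ be the eigenvalues and the singular values of $ZX/\mu$, and let $\psi(x)=\frac12(x^2-1)-\log x$. Expanding (2) gives

$$\Psi_\mu=\mu^2\sum_i\psi(\sigma_i)=\tfrac12\|ZX-\mu I\|^2+\mu^2\sum_i(\lambda_i-1-\log\lambda_i). \tag{4}$$

Hence $\Psi_\mu\ge0$, with equality exactly when $ZX=\mu I$. The last sum is the familiar primal-dual barrier; see for instance [20].

**Assumptions 1.1** *Each of the following is assumed only where it is named.*

- **(A1)** *A solution exists.*
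- **(A2)** *A strictly complementary solution exists.*
- **(A3)** *There is exactly one solution, and it is strictly complementary.*

The algorithm lowers $\Phi_\mu$ to the order of $\mu^2$ and then multiplies $\mu$ by a fixed factor, which may be as small as one likes. We call one pass of the outer loop a *stage* and one pass of the inner loop a *step*.

**Algorithm 1** Infeasible long-step descent

Given an interior point $s=s_0$, a parameter $\mu_0\in(0,1]$ and a factor $\tau\in(0,1)$, repeat for $k=0,1,2,\dots$

1. Set $\mu=\mu_k:=\tau^k\mu_0$ and $\beta_k:=(k+1)/(k+2)$.
2. While $\Phi_\mu(s)>\beta_k\mu^2$:
   - *Gradient step.* Let $g=\nabla\Phi_\mu(s)$. Take the largest $t\in\{1,\frac12,\frac14,\dots\}$ for which $s_+=s-tg$ is interior and $\Phi_\mu(s_+)\le\Phi_\mu(s)-\frac t2\|g\|^2$.
   - *Optional Gauss-Newton step.* Let $ds=-G_\mu'(s)^\dagger\,(r_\mu(s),ZX-\mu I)$. If $\|ds\|\le\sqrt\mu$, the point $s+ds$ is interior, and $\Phi_\mu(s+ds)<\Phi_\mu(s_+)$, replace $s_+$ by $s+ds$.
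   - Set $s=s_+$.
3. Record $\bar s_k:=s$.

Here $\dagger$ denotes the Moore-Penrose inverse. Without the optional step, the algorithm only applies $\mathcal A$ and $\mathcal A^*$ and computes products, Cholesky factors and inverses of $n\times n$ matrices.

## 2 Merit function and stationary points

This section locates the stationary points of the functions above. We first show that $\|F_\mu\|$ itself cannot support a global theory.

**Proposition 2.1** *There are a strictly feasible pair (1), with $n=2$, $m=1$, $\mathcal A$ surjective and (A3) satisfied, and a value $\mu>0$, with the following properties. The function $\|F_\mu\|$ has a non-global local minimizer over the whole space, and also one over $\mathcal K$. Some strictly feasible point cannot be joined to $s_\mu$ by any path along which $\|F_\mu\|$ is nonincreasing.*

**Proof.** Take $\mathcal A(X)=X_{11}$, $b=t$, $C=t\begin{bmatrix}0&2\\2&1\end{bmatrix}$ and $\mu=64t^2$, with $t>0$. Then

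$$h_t(s):=t^{-4}\|F_\mu(ts)\|^2=t^{-2}\|r(s)\|^2+\|ZX-64I\|^2,$$

where $r$ is the residual $r_0$ for $t=1$. The points with $r(s)=0$ are

$$X=\begin{bmatrix}1&u\\u&v\end{bmatrix},\qquad y=-z,\qquad Z=\begin{bmatrix}z&2\\2&1\end{bmatrix}.$$

The unique solution is $(u,v,z)=(-2,4,4)$, where $X+Z=5I$. The only zero of $h_t$ is the central point $(-2,68,68)$. The point $(3,10,5)$ is strictly feasible and has $h_t=6363$. When $r(s)=0$ and $z=8$, minimizing over $v$ gives

$$h_t\ge(2u-56)^2+(u+2)^2+\tfrac15(4u+128)^2=\tfrac15(41u^2-76u+32084)>6400. \tag{5}$$

Let $S_t=\{s\mid h_t(s)\le6363\}$. On $S_t$ we have $r(s)=O(t)$, so $X_{11},Z_{12},Z_{22}$ are within $O(t)$ of $1,2,1$. For small $t$, the $(2,1)$, $(2,2)$ and $(1,1)$ entries of $ZX$ then bound $X_{12}$, $X_{22}$ and $Z_{11}$ in turn, and $y$ is bounded with $Z_{11}$. Thus the sets $S_t$ are compact and uniformly bounded for small $t$.

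For all sufficiently small $t$, the set $S_t$ misses the hyperplane $Z_{11}=8$, since otherwise a limit point would violate (5). This hyperplane separates $(3,10,5)$ from the central point, which proves the last claim. Minimizing $h_t$ over $S_t\cap\{Z_{11}\le8\}$, or over the intersection of this set with $\mathcal K$, gives the required local minimizers. □

The positive results need the Araki-Lieb-Thirring inequality [3].

**Lemma 2.2** *For $A,B\in\mathbb S^n_+$, $p\ge1$ and $q>0$,*

$$\operatorname{trace}\big[(B^{1/2}AB^{1/2})^{pq}\big]\le\operatorname{trace}\big[(B^{p/2}A^pB^{p/2})^q\big].\qquad\square$$

Upper bounds for traces of words such as $X^2Z^2XZ$ are given in [2, 6], and our use of Hölder's inequality is in their spirit. We need a lower bound, which comes from Harnack's inequality.

**Lemma 2.3** *For all $X,Z\in\mathbb S^n_+$,*

$$\operatorname{trace}(X^3Z^3)+2\operatorname{trace}(X^2Z^2XZ)\ \ge\ 3\operatorname{trace}\big[(XZ)^3\big]. \tag{6}$$

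**Proof.** By continuity we may assume $X,Z\succ0$. Put

$$T=\operatorname{trace}(X^3Z^3),\qquad H=\operatorname{trace}\big[(X^{3/2}Z^{3/2})^2\big],\qquad W=\operatorname{trace}(X^2Z^2XZ),$$

and consider the entire function

$$\varphi(\zeta)=\operatorname{trace}\big(X^{3/2+\zeta}Z^{3/2+\zeta}X^{3/2-\zeta}Z^{3/2-\zeta}\big).$$

It is bounded on the strip $|\operatorname{Re}\zeta|\le\frac34$, and it is even by cyclicity of the trace. Moreover $\varphi(0)=H$ and $\varphi(\frac12)=W$. For real $t$,

$$\varphi(\tfrac34+it)=\operatorname{trace}\big[(X^{3/2+it}Z^{3/2+it})\,(Z^{3/4}X^{3/4-it})\,(Z^{3/4-it}X^{3/4})\big].$$

The imaginary powers are unitary, and in each of the three factors they can be placed at the ends. The first factor therefore has Frobenius norm $T^{1/2}$, and each of the other two has Schatten 4-norm $H^{1/4}$. By Hölder's inequality and evenness, $|\varphi|\le\sqrt{TH}$ on both boundary lines. By the three-lines theorem the same bound holds on the strip.

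The odd map $w=\tan(\pi\zeta/3)$ takes the open strip conformally onto the unit disc, and it sends $\frac12$ to $1/\sqrt3$. Since $\varphi$ is even, $\varphi(\zeta)=\chi(w^2)$ for a function $\chi$ holomorphic on the disc. The function $\sqrt{TH}-\operatorname{Re}\chi$ is harmonic and nonnegative, so Harnack's inequality at the point $\frac13$ gives

$$\sqrt{TH}-W\le\frac{1+1/3}{1-1/3}\,\big(\sqrt{TH}-H\big).$$

Hence $W\ge2H-\sqrt{TH}\ge\frac12(3H-T)$. Finally, $H\ge\operatorname{trace}[(XZ)^3]$ by Lemma 2.2 with $p=\frac32$ and $q=2$. □

The partial gradients of $\Psi_\mu$ with respect to $X$ and $Z$ are

$$U=\tfrac12(Z^2X+XZ^2)-\mu^2X^{-1},\qquad V=\tfrac12(X^2Z+ZX^2)-\mu^2Z^{-1},$$

where the inverses are omitted if $\mu=0$.

**Lemma 2.4** *If $\mu=0$ and $X,Z\succeq0$, then $\langle U,V\rangle\ge\frac14\operatorname{trace}(X^3Z^3)$. If $\mu>0$ and $X,Z\succ0$, then*

$$\langle U,V\rangle\ge\tfrac34\,\mu\,\Psi_\mu(X,Z). \tag{7}$$

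**Proof.** For $\mu=0$, expansion and (6) give

$$\langle U,V\rangle=\tfrac12(T+W)\ge\tfrac14T+\tfrac34\operatorname{trace}\big[(XZ)^3\big],$$

and the last trace is nonnegative.

For $\mu>0$, dividing $X$ and $Z$ by $\sqrt\mu$ reduces (7) to the case $\mu=1$. Then

$$\langle U,V\rangle=\tfrac12(T+W)-2\sum_i\lambda_i+\sum_i\lambda_i^{-1}\ \ge\ \tfrac14\Big(T-\sum_i\lambda_i^3\Big)+\sum_i\frac{(\lambda_i^2-1)^2}{\lambda_i}.$$

Let $\kappa(x)=\frac13(x^3-1)-\log x$. We have $\kappa(x)-\psi(x)=\frac16(x-1)^2(2x+1)$. Together with $-\log x\le1/x-1$, this yields

$$0\le\psi(x)\le\kappa(x)\le\frac{(x-1)^2(x^2+2x+3)}{3x}\le\frac{(x^2-1)^2}{x}.$$

Lemma 2.2, applied to $X^2$ and $Z^2$ with $p=\frac32$ and $q=1$, gives $T\ge\sum\sigma_i^3$. Since $\prod\sigma_i=\prod\lambda_i$, it follows that $T-\sum\lambda_i^3\ge3\sum\kappa(\sigma_i)-3\sum\kappa(\lambda_i)$. Therefore

$$\langle U,V\rangle\ge\tfrac34\sum_i\kappa(\sigma_i)+\tfrac14\sum_i\kappa(\lambda_i)\ge\tfrac34\sum_i\psi(\sigma_i),$$

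which is (7) by (4). □

A point $s\in\mathcal K$ is *stationary over* $\mathcal K$ if the gradient $g$ at $s$ satisfies $\langle g,s'-s\rangle\ge0$ for all $s'\in\mathcal K$. Equivalently,

$$g_X\succeq0,\quad g_Z\succeq0,\quad g_XX=0,\quad g_ZZ=0,\quad g_y=0. \tag{8}$$

**Theorem 2.5** *Let $\mathcal A$, $b$ and $C$ be arbitrary.*

1. *Every stationary point of $f_0=\frac12\|F_0\|^2$ over $\mathcal K$ is a global minimizer over $\mathcal K$. Either it is a solution, or its residual is a certificate that one of the programs (1) is infeasible.*
2. *Let $\mu>0$ and let $b$ lie in the range of $\mathcal A$. An interior point is stationary for $f_\mu$ if and only if $F_\mu(s)=0$.*
3. *Let $0<\mu\le1$. At every interior point,*

$$\|\nabla\Phi_\mu(s)\|^2\ \ge\ \frac{\mu^2}{a^2}\,\Phi_\mu(s). \tag{9}$$

**Proof.** The gradient of $\frac12\|r_\nu\|^2+\Psi_\mu$ has components

$$g_X=\mathcal A^*(r_p)-\nu r_d+U,\qquad g_y=\mathcal A(r_d)+\nu r_p,\qquad g_Z=r_d+V.$$

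Consequently

$$\langle g_X-U,\ g_Z-V\rangle=\langle g_y,r_p\rangle-\nu\|r_\nu\|^2. \tag{10}$$

For part 1, take $\mu=\nu=0$. By (8), $\langle g_X,V\rangle=\langle U,g_Z\rangle=0$, so (10) reads $\langle U,V\rangle=-\langle g_X,g_Z\rangle\le0$. Lemma 2.4 gives $Z^{3/2}X^{3/2}=0$. Hence $ZX=0$ and $U=V=0$.

The point $s$ is then stationary over $\mathcal K$ for the convex function $\frac12\|r_0\|^2$, and so minimizes it. This function is at most $f_0$ everywhere and equals $f_0$ at $s$. Thus $s$ minimizes $f_0$ over $\mathcal K$. Furthermore, (8) now gives

$$\mathcal A^*(r_p)\succeq0,\quad\langle b,r_p\rangle=-\|r_p\|^2;\qquad r_d\succeq0,\quad\mathcal A(r_d)=0,\quad\langle C,r_d\rangle=-\|r_d\|^2.$$

So a nonzero $r_p$ certifies primal infeasibility, and a nonzero $r_d$ certifies dual infeasibility.

For part 2, take $\nu=0$ and $g=0$. By (10) and (7), $\Psi_\mu=0$. Thus $ZX=\mu I$ and $U=V=0$, so that $r_d=0$ and $\mathcal A^*(r_p)=0$. Since $r_p$ lies in the range of $\mathcal A$, it vanishes. Conversely, a central point minimizes $f_\mu$.

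For part 3, take $\nu=\mu$ and rewrite (10) as

$$\langle U,V\rangle+\mu\|r_\mu\|^2=\langle g_X,g_Z\rangle+\big\langle g,\ (-r_d,\ r_p,\ \mu r_d-\mathcal A^*(r_p))\big\rangle.$$

The right side is at most

$$\tfrac12\|g\|^2+a\|g\|\|r_\mu\|\le\frac{\mu+a^2}{2\mu}\|g\|^2+\frac\mu2\|r_\mu\|^2.$$

With (7) this gives $\frac34\mu\Phi_\mu\le\frac{\mu+a^2}{2\mu}\|g\|^2$. Since $\mu\le a^2/2$, (9) follows. □

Inequality (9) is a Polyak-Łojasiewicz inequality on the whole interior of the cone. Its constant does not involve $n$, $b$ or $C$.

The cone constraint can be dropped altogether by the factorization argument of Burer and Monteiro [5].

**Corollary 2.6** *Consider the polynomial $f_0(PP^t,y,QQ^t)$ in the free variables $P,Q\in\mathbb R^{n\times n}$ and $y\in\mathbb R^m$. Every point where its gradient vanishes and its Hessian is positive semidefinite is a global minimizer.*

**Proof.** We verify (8). The first-order conditions give $g_y=0$ and $g_XP=0$, hence $g_XX=0$. If $P$ is nonsingular, then $g_X=0$. Otherwise take a unit vector $w$ with $Pw=0$. Replacing $P$ by $P+tvw^t$ changes $X$ to $X+t^2vv^t$, so the second-order condition gives $v^tg_Xv\ge0$ for all $v$. The argument for $Q$ is the same. □

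The Hessian of the classical logarithmic barrier becomes unbounded as $\mu\to0$. With the weight $\mu^2$ this does not happen, because $\mu X^{-1}=Z$ on the central path.

**Proposition 2.7** *Let $s_\mu$ be a central point, and let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme singular values of $F_\mu'(s_\mu)$. The eigenvalues of $\nabla^2f_\mu(s_\mu)$ lie in $[\sigma_{\min}^2-\mu,\ 2\sigma_{\max}^2]$. If (1) is strictly feasible, $\mathcal A$ is surjective and (A3) holds, then the condition number of this Hessian stays bounded as $\mu\to0$.*

**Proof.** Let $E=Z\,dX+dZ\,X$. Using $ZX=\mu I$, we find

$$\begin{aligned}\nabla^2f_\mu(s_\mu)[ds,ds]&=\|F_\mu'(s_\mu)ds\|^2+2\mu\langle dX,dZ\rangle+\operatorname{trace}\big[(Z\,dX)^2\big]+\operatorname{trace}\big[(dZ\,X)^2\big]\\&=\|F_\mu'(s_\mu)ds\|^2+\operatorname{trace}(E^2).\end{aligned}$$

The two traces in the first line are nonnegative, which gives the lower bound. The upper bound follows from $\operatorname{trace}(E^2)\le\|E\|^2$. Under the additional hypotheses, $s_\mu$ converges to the solution, where the Jacobian has full column rank [14, Lemma 1.1]. □

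## 3 Convergence of the algorithm

Throughout this section (A1) holds, $0<\mu\le1$, and $s^*$ is a fixed solution. When (A2) is assumed, we take $s^*$ strictly complementary. Define

$$\mathcal N_K(\mu):=\{s\text{ interior}\mid\Phi_\mu(s)\le K\mu^2\}.$$

The proof has three parts. We bound these level sets, estimate the progress of one step, and then improve (9) under strict complementarity. We repeatedly use the exact expansion

$$G_\mu(s+ds)=G_\mu(s)+G_\mu'(s)ds+(0,0,dZ\,dX),\qquad\|dZ\,dX\|\le\tfrac12\|ds\|^2, \tag{11}$$

which also holds for $G_0=F_0$.

**Lemma 3.1** *Let $K\ge n$, $\rho=\|s^*\|+\sqrt K$ and $\theta=e^{-K-1}$. Every $s\in\mathcal N_K(\mu)$ satisfies*

$$\|G_\mu(s)\|\le3\sqrt K\mu,\qquad\|F_0(s)\|\le7\rho\mu, \tag{12a}$$

$$\|(X,y)\|\le4\rho,\qquad\|s\|\le8a\rho,\qquad\|G_\mu'(s)\|\le10a\rho, \tag{12b}$$

$$\langle X,Z^*\rangle+\langle X^*,Z\rangle\le4\rho^2\mu, \tag{12c}$$

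$$Z\succeq\theta\mu X^{-1},\qquad X\succeq\frac{\theta}{4\rho^2}X^*,\qquad Z\succeq\frac{\theta}{4\rho^2}Z^*. \tag{12d}$$

*Moreover, $\Phi_\mu$ has a zero $\hat s_\mu$.*

**Proof.** By (4), $\|(r_\mu,ZX-\mu I)\|\le\sqrt{2K}\mu$. This gives the first bound in (12a), and $\langle X,Z\rangle\le3K\mu$.

Put $x=(X,y)$ and $\delta=\|x-x^*\|$. From

$$Z-Z^*=r_d+\mu X-\mathcal A^*(y-y^*),\qquad\mathcal A(X-X^*)=r_p-\mu y,$$

we obtain

$$\langle X-X^*,Z-Z^*\rangle=\mu\langle x,x-x^*\rangle+\langle X-X^*,r_d\rangle-\langle y-y^*,r_p\rangle\ge\mu\delta^2-\sqrt2\rho\mu\delta.$$

Since $\sqrt2\rho\delta\le\rho^2+\delta^2/2$, it follows that

$$\langle X,Z^*\rangle+\langle X^*,Z\rangle+\tfrac12\mu\delta^2\le4\rho^2\mu.$$

This proves (12c), $\delta\le3\rho$ and $\|x\|\le4\rho$. The expression for $Z-Z^*$ gives $\|Z\|\le(6+3\|\mathcal A\|)\rho$, hence $\|s\|\le8a\rho$. The rest of (12a) and (12b) follows from $\|F_0(s)-G_\mu(s)\|=\mu\|x\|$ and $\|G_\mu'(s)\|\le\|\mathcal A\|+2+\|s\|$.

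By (4), $\lambda_i-1-\log\lambda_i\le K$, so $\lambda_i\ge\theta$. Thus $Z\succeq\theta\mu X^{-1}$ and $X\succeq\theta\mu Z^{-1}$. With (12c), both $\langle X^*,X^{-1}\rangle$ and $\langle Z^*,Z^{-1}\rangle$ are at most $4\rho^2/\theta$. This proves (12d).

These bounds make $\mathcal N_K(\mu)$ a compact set of interior points, and it is nonempty for large $K$. Hence $\Phi_\mu$ attains its minimum, which is zero by (9). □

From now on we fix

$$K:=\max\left\{\frac{\Phi_{\mu_0}(s_0)}{\mu_0^2},\ \frac{30\,(n+\|s^*\|^2)}{\tau^2}\right\}, \tag{13}$$

so that $\rho\le2\sqrt K$. The algorithm does not need to know $K$.

**Lemma 3.2** *All iterates of stage $k$ lie in $\mathcal N_K(\mu_k)$. In that stage, a gradient step has length at most $\sqrt{2K}\,\mu_k$, and every step has length at most $\sqrt{2K\mu_k}$. For $0<\gamma\le1$, the stage contains at most*

$$L(\gamma):=c_0\,a^2K^3/\gamma^2$$

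*steps that start from a point with $\|\nabla\Phi_{\mu_k}\|\ge\gamma\mu_k$. Here $c_0$ is an absolute constant.*

**Proof.** A stage with parameter $\mu$ ends in $\mathcal N_1(\mu)\subseteq\mathcal N_n(\mu)$. At its last point, Lemma 3.1 with $n$ in place of $K$ gives

$$\|r_{\tau\mu}\|\le\sqrt2\mu+4(\|s^*\|+\sqrt n)\mu,$$

$$\Psi_{\tau\mu}=\tau^2\Psi_\mu+\tfrac12(1-\tau^2)\|ZX\|^2+n\tau^2\mu^2\log\tau\le\tfrac{11}2n\mu^2.$$

Hence $\Phi_{\tau\mu}\le30(n+\|s^*\|^2)\mu^2\le K(\tau\mu)^2$. Since every step lowers the merit function, the first claim follows. The bounds on the lengths follow from $\|tg\|^2\le t\|g\|^2\le2\Phi_\mu(s)$ and from the test $\|ds\|\le\sqrt\mu$.

Now let $s\in\mathcal N_K(\mu)$ and put $\Lambda=\|g\|/\mu+30a\rho^2$. Since

$$\mu^2(X^{-1},0,Z^{-1})=G_\mu'(s)^*G_\mu(s)-g,$$

both $\|X^{-1}\|$ and $\|Z^{-1}\|$ are at most $\Lambda/\mu$. Take $ds=-tg$ with $t\le1/(4\Lambda^2)$. Then $\|ds\|\le\mu/(4\Lambda)\le1$. The matrices $X^{-1/2}dX\,X^{-1/2}$ and $Z^{-1/2}dZ\,Z^{-1/2}$ have norm at most $\frac14$, so $s+ds$ is interior.

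Because $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$, the barrier term exceeds its linearization by at most $\Lambda^2\|ds\|^2$. By (11) and (12), the term $\frac12\|G_\mu\|^2$ exceeds its linearization by at most

$$\tfrac12\big[\|G_\mu(s)\|+(\|G_\mu'(s)\|+\tfrac12)^2\big]\|ds\|^2\le\Lambda^2\|ds\|^2.$$

Thus every such $t$ passes the line search test. The accepted $t$ is at least $1/(8\Lambda^2)$, and the step lowers $\Phi_\mu$ by at least $\|g\|^2/(16\Lambda^2)$.

This quantity increases with $\|g\|$. For $\|g\|\ge\gamma\mu$ it is therefore at least $(\gamma\mu)^2/(124a\rho^2)^2$. The total decrease in a stage is at most $K\mu^2$, and $\rho^4\le16K^2$. □

By (12b) and (12d), $\|g\|/\mu$ is bounded on $\mathcal N_K(\mu)$ independently of $\mu$. The same is therefore true of the number of trials in a line search.

To bound the length of a stage, we need gradients of order $\mu$, whereas (9) gives only order $\mu^2$. Assume (A2), and choose an orthonormal basis in which $X^*=\operatorname{diag}(X^*_{BB},0)$ and $Z^*=\operatorname{diag}(0,Z^*_{NN})$, with positive definite blocks. Let $\mathcal V$ be the affine space of points with $r_0(s)=0$ for which $X$ vanishes outside the $BB$ block and $Z$ vanishes outside the $NN$ block. Then $F_0=0$ on $\mathcal V$.

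The next estimate is an analogue, for our level sets, of the estimate for the central path in [16]. The kernel computation in its proof is the standard one [1, 13].

**Lemma 3.3** *Under (A2) there is a constant $D\ge1$, independent of $\mu$, such that $\operatorname{dist}(s,\mathcal V)\le D\mu$ for all $s\in\mathcal N_K(\mu)$. Under (A3) we have $\mathcal V=\{s^*\}$, the smallest singular value $\sigma_*$ of $F_0'(s^*)$ is positive, and $D$ can be taken polynomial in $a$, $K$ and $1/\sigma_*$.*

**Proof.** Let $\bar s\in\mathcal V$ have $\bar X_{BB}\succ0$ and $\bar Z_{NN}\succ0$. We first show that every $ds$ in the kernel of $F_0'(\bar s)$ is parallel to $\mathcal V$. The equation $\bar Z\,dX+dZ\,\bar X=0$ gives

$$dZ_{BB}=0,\qquad dX_{NN}=0,\qquad dZ_{NB}=-\bar Z_{NN}\,dX_{NB}\,\bar X_{BB}^{-1}.$$

The two linear equations give $\langle dX,dZ\rangle=0$, that is, $\|\bar Z_{NN}^{1/2}dX_{NB}\bar X_{BB}^{-1/2}\|^2=0$. So the off-diagonal blocks vanish, as claimed.

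Suppose that $s_j\in\mathcal N_K(\mu^{(j)})$ and $\operatorname{dist}(s_j,\mathcal V)/\mu^{(j)}\to\infty$. The $s_j$ are bounded, so $\mu^{(j)}\to0$, and we may assume $s_j\to\bar s$. By (12a), (12c) and (12d), $\bar s$ is a point of the kind just considered. Let $p_j$ be the projection of $s_j$ onto $\mathcal V$, and let $d_j=s_j-p_j$. Then $d_j\to0$ and

$$F_0'(p_j)d_j=F_0(s_j)+O(\|d_j\|^2)=o(\|d_j\|).$$

A limit point of $d_j/\|d_j\|$ is a unit vector in the kernel of $F_0'(\bar s)$ that is orthogonal to $\mathcal V$. This is a contradiction.

All points of $\mathcal V$ near $s^*$ are solutions. Hence (A3) forces $\mathcal V=\{s^*\}$, and so $\sigma_*>0$. For $d=s-s^*$ we have

$$F_0'(s^*)d=(r_0(s),\ Z^*X+ZX^*).$$

Also $\|Z^*X\|^2\le\|Z^*\|\|X\|\langle X,Z^*\rangle$, and similarly for $ZX^*$. By (12), $\sigma_*\|d\|\le D_1\sqrt\mu$ with $D_1$ polynomial in $a$ and $K$. Then (11) gives

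$$\sigma_*\|d\|\le\|F_0(s)\|+\tfrac12\|d\|^2\le\Big(7\rho+\frac{D_1^2}{2\sigma_*^2}\Big)\mu.\qquad\square$$

When the solution is not unique, gradient steps do little to recentre the iterate along $\mathcal V$. The next lemma shows that centring achieved at one stage remains available at later stages.

**Lemma 3.4** *Under (A2) there is a constant $c\ge1$ such that, for all $0<\mu\le\bar\mu\le1$, $\bar s\in\mathcal N_1(\bar\mu)$ and $s\in\mathcal N_K(\mu)$,*

$$\frac{\Phi_\mu(s)}{\mu^2}\le\frac{\Phi_{\bar\mu}(\bar s)}{\bar\mu^2}+c\left(\frac{\|\nabla\Phi_\mu(s)\|}{\mu}+\|s-\bar s\|+\bar\mu\right). \tag{14}$$

**Proof.** Convexity of the squared norm and of $-\log\det$, together with (11), gives for every interior $\tilde s$

$$\Phi_\mu(\tilde s)\ge\Phi_\mu(s)+\langle\nabla\Phi_\mu(s),\tilde s-s\rangle-\tfrac12\|ZX\|\,\|\tilde s-s\|^2.$$

By (12a), if $\|\tilde s-s\|\le2D\mu$, then

$$\Phi_\mu(s)\le\Phi_\mu(\tilde s)+2D\mu\|\nabla\Phi_\mu(s)\|+6\sqrt KD^2\mu^3. \tag{15}$$

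Let $p$ and $\bar p$ be the projections of $s$ and $\bar s$ onto $\mathcal V$. Write $\bar s=\bar p+\bar\mu w$, where $\|w\|\le D$ by Lemma 3.3. We take $\tilde s=p+\mu w$, so that $\|\tilde s-s\|\le2D\mu$.

To evaluate $\Phi_\mu(\tilde s)$, note that $\Phi_\mu/\mu^2=\Theta(G_\mu/\mu)$ at interior points, where

$$\Theta(r,M):=\tfrac12\big(\|r\|^2+\|M\|^2-n\big)-\log\det M$$

is smooth on the open set $\det M>0$. The set $\{\Theta\le1\}$ is compact, since $\Theta$ is $\frac12\|r\|^2$ plus the sum of $\psi$ over the singular values of $M$.

Because $F_0$ vanishes on $\mathcal V$, the map

$$R(p',\mu'):=G_{\mu'}(p'+\mu'w)/\mu',\qquad p'\in\mathcal V,$$

is a polynomial in $p'$, $\mu'$ and $w$. These arguments range over a fixed bounded set. Put $\xi=\|s-\bar s\|+\bar\mu$. Along the segment from $(\bar p,\bar\mu)$ to $(p,\mu)$, the value of $R$ stays within $O(\xi)$ of $R(\bar p,\bar\mu)\in\{\Theta\le1\}$.

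Hence there is a constant $\eta>0$ such that, for $\xi\le\eta$, these values stay in a fixed compact subset of $\{\det M>0\}$. The product $ZX$ is then nonsingular on the whole segment from $\bar s$ to $\tilde s$, so $\tilde s$ is interior. The gradient of $\Theta$ is bounded on that compact set, and so

$$\Phi_\mu(\tilde s)/\mu^2\le\Phi_{\bar\mu}(\bar s)/\bar\mu^2+O(\xi).$$

With (15) this proves (14) for $\xi\le\eta$. For $\xi>\eta$, (14) holds as soon as $c\ge K/\eta$. □

For $0<\epsilon<\mu_0$, let $N(\epsilon)$ be the number of steps up to the end of the first stage with $\mu_k\le\epsilon$. By (12a), with $n$ in place of $K$, the point then reached satisfies

$$\|F_0(\bar s_k)\|\le7(\|s^*\|+\sqrt n)\,\epsilon.$$

**Theorem 3.5** *Assume (A1). Run Algorithm 1 from any interior point, with any $\mu_0\in(0,1]$ and $\tau\in(0,1)$, and let $K$ be given by (13).*

1. *Every stage is finite, the iterates are bounded, and all their accumulation points are solutions. With an absolute constant,*

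$$N(\epsilon)=O\!\left(\frac{a^4K^3}{(1-\tau)\,\tau^2\epsilon^2}\right).$$

2. *Under (A2), the number of steps per stage is bounded by a constant depending on the data, the starting point and the parameters. Thus $N(\epsilon)=O(\log(1/\epsilon))$. The iterates converge R-linearly to a strictly complementary solution.*

3. *Under (A3), the number of steps in every stage is at most a fixed polynomial in $a$, $K$ and $1/\sigma_*$. If the Gauss-Newton step is always tried, then every sufficiently late stage takes at most one step.*

4. *If (A2) fails and only gradient steps are used, then $N(\epsilon)$ is not $O(\epsilon^{-\alpha})$ for any $\alpha<\frac12$.*

**Proof.** *Part 1.* A step is taken only when $\Phi_\mu(s)>\mu^2/2$. By (9), we then have

$$\|\nabla\Phi_\mu(s)\|\ge\frac{\mu}{\sqrt2\,a}\,\mu. \tag{16}$$

By Lemma 3.2, stage $k$ has at most $2c_0a^4K^3/\mu_k^2$ steps. The last stage counted in $N(\epsilon)$ has $\mu_k>\tau\epsilon$, and summing the geometric series gives the bound. The other claims follow from (12a) and (12b).

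*Part 2.* With $c$ from Lemma 3.4, put

$$\gamma_j=\frac{\beta_{j+1}-\beta_j}{2c}=\frac1{2c(j+2)(j+3)}.$$

Since $\mu_j$ decreases geometrically and $L(\gamma_j)=O(j^4)$, we can fix $j$ such that

$$\mu_j+L(\gamma_j)\frac{\sqrt{2K\mu_j}}{1-\sqrt\tau}\le\gamma_j. \tag{17}$$

We claim that every step of every stage $k>j$ starts from a point with $\|\nabla\Phi_{\mu_k}\|\ge\gamma_j\mu_k$.

Suppose that this holds for all steps taken since $\bar s_j$, and let the next step start from $s$ in stage $k$. By Lemma 3.2, each stage after stage $j$ has so far contained at most $L(\gamma_j)$ steps. Summing their lengths and using (17) gives $\|s-\bar s_j\|+\mu_j\le\gamma_j$. Because a step is taken from $s$, (14) yields

$$\beta_j+2c\gamma_j\le\beta_k<\frac{\Phi_{\mu_k}(s)}{\mu_k^2}\le\beta_j+c\left(\frac{\|\nabla\Phi_{\mu_k}(s)\|}{\mu_k}+\gamma_j\right).$$

This proves the claim by induction.

Every stage after stage $j$ therefore has at most $L(\gamma_j)$ steps, and the earlier stages are finite. The steps from stage $k$ onward have total length $O(\tau^{k/2})$, so the iterates converge R-linearly. Their limit is strictly complementary by (12d).

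*Part 3.* By Lemma 3.3, an iterate $s$ and the zero $\hat s_\mu$ both lie within $D\mu$ of $s^*$. If a step is taken from $s$, then (15) with $\tilde s=\hat s_\mu$ gives

$$\tfrac12\mu^2\le2D\mu\|\nabla\Phi_\mu(s)\|+6\sqrt KD^2\mu^3.$$

For $\mu\le1/(24\sqrt KD^2)$ this implies $\|\nabla\Phi_\mu(s)\|\ge\mu/(8D)$. For larger $\mu$ we use (16). In both cases $\|\nabla\Phi_\mu(s)\|\ge\gamma\mu$ with $\gamma=1/(34a\sqrt KD^2)$. Each stage thus has at most $L(\gamma)$ steps.

For small $\mu$, the Jacobian $G_\mu'(s)=F_0'(s^*)+O(\mu)$ has smallest singular value at least $\sigma_*/2$. Applying (11) to the increment $\hat s_\mu-s$ shows that the Gauss-Newton step satisfies

$$\|s+ds-\hat s_\mu\|\le\|s-\hat s_\mu\|^2/\sigma_*=O(\mu^2).$$

In particular $\|ds\|=O(\mu)$, which is eventually below $\sqrt\mu$. On the segment from $\hat s_\mu$ to $s+ds$ we have $G_\mu/\mu=(0,0,I)+O(\mu)$. Hence $s+ds$ is interior and $\Phi_\mu(s+ds)=o(\mu^2)$. The better of the two trial points therefore ends the stage.

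*Part 4.* Suppose $N(\epsilon)=O(\epsilon^{-\alpha})$ with $\alpha<\frac12$. Then stage $k$ has $O(\mu_k^{-\alpha})$ steps, each of length $O(\mu_k)$. So the iterates converge to a solution $s_\infty$, and $\|\bar s_k-s_\infty\|=O(\mu_k^{1-\alpha})$.

Since (A2) fails, some unit vector $v$ satisfies $X_\infty v=Z_\infty v=0$. By the Cauchy-Schwarz inequality and (12d),

$$\theta\mu_k\le\theta\mu_k\,(v^t\bar X_kv)(v^t\bar X_k^{-1}v)\le(v^t\bar X_kv)(v^t\bar Z_kv)=O(\mu_k^{2-2\alpha}).$$

This is impossible for large $k$. □

## 4 Towards a practical algorithm

Theorem 3.5 removes the centred starting point, the short steps and the estimate of a singular value required in [14]. Under the assumptions of that paper, and with the optional step enabled, Algorithm 1 eventually needs at most one step for each reduction of $\mu$, for any fixed $\tau$. The theorem does not give the polynomial complexity that [14] names as its final aim. The constant in part 2 is not explicit, and part 4 excludes such a bound for gradient steps alone.

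The closest linear rates that we know for methods with comparably cheap steps concern splitting algorithms. Kang, Jiang and Yang [12] prove local linear convergence of the alternating direction method when the limit of its iterates is strictly complementary; see also [10] for the primal-dual hybrid gradient method. That hypothesis concerns the particular run. Part 2 requires only that some solution be strictly complementary, because the barrier keeps the iterates away from the other solutions.

Three other lines of work are related. A first-order interior-point method for linear programs, with a sublinear rate, appears in [15]. Well-conditioned reformulations of the interior-point Newton system are studied in [7]. A globalized Gauss-Newton method for a nonsmooth form of the optimality conditions is developed in [4].

Inequality (7) does not involve the constraints, so it applies beyond the pair (1). Let $h:\mathbb S^n\to\mathbb S^n$ be continuously differentiable and monotone, let $\mu>0$, and put $r=h(X)-Z$. At an interior stationary point of $\frac12\|r\|^2+\Psi_\mu$ we have $V=r$ and $U=-h'(X)^*r$, so $\langle U,V\rangle\le0$. By (7), $ZX=\mu I$, and then $r=0$. Thus the merit function has no spurious stationary points for monotone semidefinite complementarity problems either.

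The bound of order $\epsilon^{-2}$ in part 1 is weaker than the order $\epsilon^{-1}$ known for the averaged iterates of splitting methods, and we report no numerical experiments. Proposition 2.7 suggests replacing steepest descent by conjugate gradient or quasi-Newton steps. Whether such a method can reach order $\epsilon^{-1}$ in general, while keeping the linear rate under (A2), remains open.
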